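\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Fo}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\me}{\mathrm{e}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Near-optimality of Hebbian rehearsal\\ for least-squares storage in diluted networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network of $N$ neurons learns $\alpha N$ independent random patterns, one after the other. Its forgetting $F$ is the mean square deviation of the stability coefficients of the patterns seen so far from their prescribed value. We consider all learning mechanisms in which a neuron keeps $B$ bits per synapse and the neurons share a signal of $K$ bits per neuron per new pattern. The signal may come from a teacher who knows the wiring and the whole past.

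In a fully connected network, with $\alpha<1$ and thresholds equal to the prescribed stability, $B,K=O(\log N)$ suffice to make $F$ smaller than any given power of $1/N$. It is proved that this is impossible once a fixed fraction $d>0$ of the synapses has been removed at random. Every mechanism then obeys $B(K+1)(F+B/N)\ge c$, with $c>0$ independent of $N$.

It is shown, furthermore, that for $\alpha<1-d$ and bounded thresholds the energy saving Hebb rule of Heerema and van Leeuwen, combined with random rehearsal, achieves $F=O(1/K)$. For $1\le K\le N/\log^3N$ it is therefore optimal, to within a factor $O(\log N)$, among all mechanisms with $O(\log N)$ bits per synapse. For nearly exact storage with weights at most $N$, the product $B(K+1)$ must be at least of order $N$, and this is sharp up to a factor $O(\log^2N)$.
\end{abstract}

\section{Introduction}
\label{introduction}

This article is concerned with what a neural network has to pay in order to learn new patterns while keeping the old ones. Two strategies have long been known. The first is to let a new pattern disturb its predecessors, and to repair the damage by rehearsing them \cite{opper,mcclelland,robins}. The second is to change the synapses only in directions which the old patterns do not feel. This is done in the recursive constructions of the pseudo-inverse \cite{greville,personnaz,linkevich}, in which each pattern is needed only once.

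Heerema and van Leeuwen \cite{hvl} compared the two strategies, and insisted that the comparison be made in a \emph{diluted} network, where each neuron has its own set of inputs. Minimizing the energy of a learning step, and making the result local, they found the Hebb rule
\begin{equation}
\label{hebb}
\Delta w_{ij}=\eta\,[\kappa-\gamma_i]\,(2\xi_i-1)\,\xi_j .
\end{equation}
Here $\xi_i,\xi_j\in\{0,1\}$ are the post- and pre-synaptic activities, $\gamma_i$ is the stability coefficient of the pattern at neuron $i$, $\kappa$ is its prescribed value and $\eta$ is a learning rate. This rule needs rehearsal. They also proposed a rule `with maximal learning efficiency', meant to need none, and set it aside as biologically improbable. This leaves a basic question. Is the need for rehearsal a defect of simple rules like (\ref{hebb}), which a more elaborate neuron could avoid?

We will show that, in a diluted network, no neuron with a moderate memory can do much better. We allow each neuron an arbitrary internal state of $B$ bits per synapse, and arbitrary computations. With each new pattern the neurons may share a signal of, on average, $K$ bits per neuron. Rehearsal of $K$ old patterns is one such signal; the transmission of post-synaptic potentials or of errors is another. The forgetting $F$ is the mean square of $\gamma_i-\kappa$ over the patterns learned so far. Let a fixed fraction $d>0$ of the synapses be absent, at random, and let $\alpha N$ random patterns be learned, with $\alpha<1-d$ and bounded thresholds. For $B$ a large enough multiple of $\log N$, our main result is that the least forgetting attainable by any mechanism satisfies
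\begin{equation}
\label{main-result}
\frac{c}{K\log N}\;\le\;F_{\min}\;\le\;\frac{C}{K},\qquad (1\le K\le N/\log^3N),
\end{equation}
and that the right-hand side is attained by the rule (\ref{hebb}) with random rehearsal.

The left-hand side is caused by the dilution. In the fully connected network, with thresholds equal to $\kappa$, one can reach $F\le N^{-A}$ for any fixed $A$ with $B,K=O(\log N)$. With the same resources a diluted network has $F\ge c/\log^2N$. To reach $F\le1/N$ it needs $K\ge cN/\log^2N$. Up to logarithms, this is the cost of rehearsing \emph{all} old patterns whenever one new pattern arrives.

Lower bounds for learning without forgetting are known for a single learner with too small a memory. The closest one is that of Dagan, Kur and Shamir \cite{dagan}: a learner that sees its data once needs of the order of $N^2$ bits to find an approximate null vector, or to solve a linear system approximately. Other memory bounds for continual learning are given in \cite{knoblauch,chen,preserve}, and the forgetting of projection rules like (\ref{hebb}) is analysed in \cite{evron}. These results do not answer our question. The network as a whole has room for all patterns, and the signal is long enough to tell any one neuron its new weights. The obstruction is a collective one: neurons with different inputs need different information, and one signal cannot serve them all. A symptom of this is familiar from recursive least-squares training of sparse recurrent networks, where a separate inverse correlation matrix is kept for every neuron \cite{sussillo}. We know of no earlier proof that some such expense is unavoidable.

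The model is defined in section~\ref{model}. In section~\ref{full} we show by an example that the rule with maximal learning efficiency of \cite{hvl} does in fact forget, and we treat the fully connected network. In section~\ref{rehearsal} we analyse the rule (\ref{hebb}) with rehearsal. Both sections rest on classical methods. The new lower bound is proved in section~\ref{price}. It is explicit in $d$, which may tend to zero with $N$. In section~\ref{versus} we compare the bounds, and determine to what extent memory can replace rehearsal.

The counting scheme of section~\ref{price}, in which a few memories are combined with several signals, is that of the cut-set bound for coded caching \cite{maddah} and of Jukna's bound for depth-two circuits \cite{jukna}. That many independent approximate null vectors carry much information about a matrix is used in \cite{dagan,marsden}. Our lemma on the wiring is a metric relative of the bounds on the minrank of random graphs \cite{golovnev}.

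Two restrictions should be kept in mind. Firstly, the patterns are independent and random. Secondly, as in \cite{hvl}, storage means the equalities $\gamma_i=\kappa$. For binary neurons we prove no lower bound under the weaker demand $\gamma_i>0$. For neurons with many activity levels we do obtain a bound from the mere demand that the patterns be fixed points (corollary~\ref{graded}).

\section{Diluted network model}
\label{model}

\paragraph{Patterns and wiring}
Fix $a,\alpha\in(0,1)$ and put $p=\lfloor\alpha N\rfloor$. The patterns $\xi^1,\ldots,\xi^p\in\{0,1\}^N$ have independent entries with mean $a$ and variance $v=a(1-a)$. Pattern $\xi^t$ arrives at time $t$.

Neuron $i$ receives input from a set $V_i$ of neurons, with $i\notin V_i$. Its weights form a vector $w_i(t)$ in $\R^{V_i}$, the space of vectors in $\R^N$ that vanish outside $V_i$. In the \emph{random wiring with dilution $d$}, each $j\ne i$ is left out of $V_i$ with probability $d$, independently for all ordered pairs and independently of the patterns. The case $d=0$ is the fully connected network.

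\paragraph{Storage and forgetting}
Let $\theta_i$ be the constant threshold of neuron $i$. The stability coefficients are $\gamma_i^\mu(t)=(w_i(t)\cdot\xi^\mu-\theta_i)(2\xi_i^\mu-1)$. We choose units in which $\kappa=1$. The storage condition $\gamma_i^\mu=1$ then reads
\begin{equation}
\label{storage}
w_i\cdot\xi^\mu=b_i^\mu,\qquad b_i^\mu:=\theta_i+2\xi_i^\mu-1 ,
\end{equation}
and $(\gamma_i^\mu-1)^2=(w_i\cdot\xi^\mu-b_i^\mu)^2$. The error of neuron $i$ at time $t$, and the forgetting of the network, are
\begin{equation}
\label{forgetting}
\Err_i(t):=\sum_{\mu\le t}\big(w_i(t)\cdot\xi^\mu-b_i^\mu\big)^2,\qquad
\Fo:=\frac1{Np^2}\sum_{i=1}^N\sum_{t=1}^p\Err_i(t).
\end{equation}

\paragraph{Learning mechanisms}
Between two arrivals, neuron $i$ is in a state $M_i(t)\in\{0,1\}^{BN}$, where $B\ge1$ is an integer. The state comprises its weights and all its hidden variables, and $M_i(0)$ does not depend on the patterns. At time $t$ all neurons receive a finite binary string $Z_t$, the \emph{signal}. A \emph{learning mechanism} is any prescription of the form
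\begin{equation}
\label{mechanism}
\begin{gathered}
Z_t=z_t(\xi^1,\ldots,\xi^t),\\
M_i(t)=f_{it}\big(M_i(t-1),\xi^t,Z_t\big),\qquad
w_i(t)=g_{it}\big(M_i(t)\big)\in\R^{V_i}.
\end{gathered}
\end{equation}
The functions $z_t,f_{it},g_{it}$ are arbitrary. They may depend on the entire wiring, on the thresholds, and on a common random seed that is independent of the patterns. The mechanism is \emph{of type $(B,K,F)$} if, with probability at least $1/2$ over the patterns and the seed,
\begin{equation}
\label{type}
\sum_{t=1}^p{\rm length}(Z_t)\le KNp\qquad\text{and}\qquad\Fo\le F .
\end{equation}
Only the total length is restricted, so that long periods of `sleep' are allowed.

Since a neuron sends the same spike train to all its targets, everything the neurons tell each other between two arrivals can be collected in $Z_t$. Hence (\ref{mechanism}) covers all local rules of finite precision, with any number of hidden synaptic variables, as well as replay from an external store. We call a mechanism \emph{autonomous} if each neuron computes its own part of $Z_t$, and neuron $i$ uses only the activities and signals of the neurons in $V_i\cup\{i\}$. Our lower bounds hold for all mechanisms. All mechanisms that we construct are autonomous.

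\paragraph{Conventions}
Throughout, $N$ is sufficiently large. Positive constants are denoted by $c,C$, and may change from line to line unless they carry an index. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_\HS$ for the operator and Hilbert--Schmidt norms, and $\sigma_1\ge\sigma_2\ge\ldots$ for singular values. The orthogonal projector on a subspace $H$ is $P_H$, and $\one$ is a vector of ones.

We call a wiring \emph{ample} if $|V_i|\ge(1+\delta)p$ for all $i$, where $\delta>0$ is fixed. For fixed $d\ge0$ and $\alpha<1-d$, the random wiring is ample with probability $1-o(1)$. Let $\Xi_i$ be the $p\times|V_i|$ matrix of the patterns restricted to $V_i$. For an ample wiring we have, with probability $1-o(1)$,
\begin{equation}
\label{smin}
|\Xi_i^Ty|\ge c\sqrt N\,|y|\qquad\text{for all $i$ and all $y\in\R^p$}
\end{equation}
(see appendix~\ref{tools}). If the thresholds are bounded by a constant, (\ref{smin}) implies that the equations (\ref{storage}), $\mu\le p$, have a solution $w_i^*\in\R^{V_i}$ with $|w_i^*|\le C$. We take the solution of least norm, which is the modified pseudo-inverse solution of \cite{hvl}.

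\section{Learning without forgetting}
\label{full}

\subsection{The rule with maximal learning efficiency}

In this section we take $\theta_i=\kappa=1$, as in section 5 of \cite{hvl}, so that $b_i^\mu=2\xi_i^\mu$. With $e_i=2\xi_i-w_i\cdot\xi$ the error on a new pattern $\xi$, the rule proposed there is
\begin{equation}
\label{ideal}
\Delta w_{ij}=\frac{e_ie_j}{\sum_{l\in V_i}e_l\xi_l},\qquad(j\in V_i),
\end{equation}
starting from zero weights. It was stated to preserve the old patterns for any wiring.

Take, however, $N=4$ and $V_i=\{j:j\ne i\}$. The pattern $\xi^1=(1,1,1,1)$ gives $w_{ij}=2/3$. For $\xi^2=(1,1,0,0)$ we get $e=\frac43(1,1,-1,-1)$, and the weights of the first neuron become $(0,2,-\frac23,-\frac23)$. Its potential for $\xi^1$ is now $2/3$, which is below the threshold, so that $\xi^1$ is lost. The verification in appendix A of \cite{hvl} uses one vector as if it were orthogonal to the old patterns on $V_i$ and on all $V_j$ at once. This is justified when the index sets coincide. Section~\ref{price} will show that, for random dilution, no other rule with comparable resources can take the place of (\ref{ideal}).

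\subsection{The fully connected network}

If only the self-connections are missing, one hidden variable per synapse repairs the rule.

\begin{theorem}
\label{thm-full}
Let $d=0$ and $\theta_i=1$. For every $A>0$ there is an autonomous mechanism of type $(C\log N,\,C\log N,\,N^{-A})$, with weights bounded by $C$, where $C=C(a,\alpha,A)$.
\end{theorem}

\begin{proof}
Let $Q(t)$ be the projector on the orthogonal complement of $\xi^1,\ldots,\xi^t$. It obeys Greville's recursion \cite{greville}
\begin{equation}
\label{greville}
Q(t)=Q(t-1)-\frac{\psi\psi^T}{\psi\cdot\xi^t},\qquad\psi=Q(t-1)\xi^t,\qquad Q(0)=I .
\end{equation}
Neuron $i$ keeps row $i$ of $Q$. It computes $\psi_i$, sends this number to the others, and updates its row. It uses the weights $w_{ij}=-2Q_{ij}/Q_{ii}$ for $j\neq i$ (compare \cite{kanter}). Then
\begin{equation}
\label{field-error}
w_i\cdot\xi^\mu-b_i^\mu=-2\,(Q\xi^\mu)_i/Q_{ii},
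\end{equation}
which vanishes for $\mu\le t$.

Both denominators are bounded below when (\ref{smin}) holds. The number $\psi\cdot\xi^t$ is the squared distance of $\xi^t$ from the span of its predecessors, so it is at least $c^2N$. The number $Q_{ii}$ is the squared distance of the $i$-th coordinate vector from the span of the patterns, so
\[
Q_{ii}\ge\min_y\big[(1-\sqrt N|y|)_+^2+c^2N|y|^2\big]\ge\tfrac14\min(1,c^2).
\]
In appendix~\ref{rounding} we deduce that $O(\log N)$ bits for each $\psi_i$ and each $Q_{ij}$ suffice.
\end{proof}

The single vector $\psi$ thus serves all neurons, and no old pattern is ever used again.

\section{Energy saving learning rule with rehearsal}
\label{rehearsal}

We now turn to the rule (\ref{hebb}), with $\eta=1/N$ and zero initial weights. A learning step on pattern $\mu$ is the relaxed Kaczmarz step
\begin{equation}
\label{step}
w_i\longmapsto w_i+\frac{e_i}N\,\xi^\mu|_{V_i},\qquad e_i=b_i^\mu-w_i\cdot\xi^\mu .
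\end{equation}
At time $t$ the network makes one step on the new pattern. It then rehearses $R_t$ patterns, drawn independently and uniformly from $\xi^1,\ldots,\xi^t$, as in the randomized Kaczmarz method \cite{strohmer}. The numbers $R_t\in\{0,1,\ldots\}$ are independent and geometric, with mean $K/2$. All these choices are read from the common seed, and the signal consists of the rehearsed patterns. The mechanism is autonomous if each neuron keeps a record of its own activity, which takes $p\le N$ bits.

\begin{theorem}
\label{thm-hebb}
Let the wiring be ample, $|\theta_i|\le\theta$, and $1\le K\le N$. With suitably rounded weights, this mechanism is of type $(C\log N,\,K,\,C/K)$, where $C=C(a,\alpha,\delta,\theta)$.
\end{theorem}

\begin{proof}
Fix patterns for which (\ref{smin}) holds, and disregard the rounding at first. Since $(w_i-w_i^*)\cdot\xi^\mu=-e_i$ and $|\xi^\mu|^2\le N$, a step lowers $|w_i-w_i^*|^2$ by at least $e_i^2/N$. Hence
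\begin{equation}
\label{budget}
\sum_{\text{all steps}}e_i^2\le N|w_i^*|^2 .
\end{equation}
Imagine the rehearsal at time $t$ to be continued indefinitely, and let $G_j$ be the expected error of neuron $i$ on the first $t$ patterns after $j$ rehearsals. The expectation of $e_i^2$ in rehearsal $j+1$ is $G_j/t$. The geometric law has the property $\Pr(R_t=j)=(2/K)\Pr(R_t>j)$. Therefore
\[
\Ex\,\Err_i(t)=\sum_{j\ge0}\Pr(R_t=j)\,G_j=\frac2K\sum_{j\ge0}\Pr(R_t>j)\,G_j
=\frac{2t}K\;\Ex\!\!\sum_{\text{rehearsals at time }t}\!\!e_i^2 .
\]
Summing over $t$ and $i$, and using (\ref{budget}), we find
\[
\Ex\,\Fo\le\frac{2N}{Kp}\max_i|w_i^*|^2\le\frac CK .
\]
By Markov's inequality $\Fo\le4C/K$ with probability at least $3/4$. By Chebyshev's inequality $\sum_tR_t\le Kp$ with probability at least $1-3/p$.

Finally, round each weight after each step to a multiple of $N^{-6}$ in $[-N,N]$. The map (\ref{step}) does not increase distances, there are at most $2N^2$ steps, and the unrounded weights satisfy $|w_i|\le2|w_i^*|$. Rounding therefore changes each potential by at most $2N^{-3}$, which only affects the constant $C$.
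\end{proof}

We remark that (\ref{budget}) also bounds the energy in the sense of \cite{hvl}. For the unrounded rule $\sum|\Delta w_i|^2\le|w_i^*|^2$, however large $K$ is.

\section{The price of dilution}
\label{price}

In this section we prove the lower bound. Constants now depend on $a$ and $\alpha$ only, and not on $d$. We put
\begin{equation}
\label{D}
D:=\frac{dN}{\ln(\me/d)}\le N .
\end{equation}
Apart from the logarithm, this is the number of inputs that a neuron lacks.

\begin{theorem}
\label{thm-main}
There are $c>0$ and $N_0$, depending only on $a$ and $\alpha$, with the following property. Let $N\ge N_0$ and $0<d<1$. With probability at least $1-2^{-N}$ the random wiring is such that, for any thresholds, every mechanism of type $(B,K,F)$ satisfies
\begin{equation}
\label{bound1}
B\,(K+1)\Big(B+\frac{FN}{d^2}\Big)\ge cD .
\end{equation}
If $F\le N^{-7}$ and the weights always obey $|w_{ij}(t)|\le N$, it also satisfies
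\begin{equation}
\label{bound2}
B\,(K+1)\ge cD .
\end{equation}
\end{theorem}

The left-hand sides are at least $1$, so we may assume that $D$ exceeds any given constant. We let $X$ be the $n\times N$ matrix whose rows are the first $n=\lceil p/2\rceil$ patterns, which we call the old patterns.

The idea is the following. A neuron that learns without forgetting changes its weights by approximate null vectors of $X$. Such vectors cannot be concentrated on few synapses, and this forces the vectors of different neurons to be independent. A small group of neurons then produces so many null vectors that their memories cannot account for them. The rest must have come from the signal.

\subsection{Neurons with different inputs}

Call a vector \emph{sparse} if it has at most $\beta N$ non-zero entries. Call a unit vector \emph{spread} if its distance from every sparse vector is at least $\rho_0$. The constants $\beta,\rho_0$ are supplied by the following standard lemma, which is proved in appendix~\ref{tools}.

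\begin{lemma}
\label{spread}
There are $\beta,\rho_0,\lambda_0\in(0,1)$ such that, with probability $1-o(1)$, every unit vector $x$ with $|Xx|\le\lambda_0\sqrt N$ is spread.
\end{lemma}

Put $\rho:=\rho_0\sqrt d/10$. We say that neuron $i$ is \emph{close} to a subspace $W\subset\R^N$ if some spread unit vector in $\R^{V_i}$ has distance less than $\rho$ from $W$. The next lemma contains the only property of the wiring that we use.

\begin{lemma}
\label{wiring}
There is $c_2>0$ such that, with probability at least $1-2^{-N}$ over the wiring, every subspace of dimension at most $s:=\lfloor c_2D\rfloor$ has at most $N/16$ neurons close to it.
\end{lemma}

\begin{proof}
Choose a $\rho$-net $\mathcal N$ in the operator norm unit ball of the $N\times s$ matrices, and a $\rho$-net $\mathcal N'$ in the unit ball of $\R^s$. Their sizes can be taken to be at most $(3/\rho)^{Ns}$ and $(3/\rho)^s$. Call neuron $i$ \emph{bad} for $O\in\mathcal N$ if there is a vector $u=Oy$, $y\in\mathcal N'$, with distance at least $\rho_0/2$ from every sparse vector and with
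\begin{equation}
\label{bad}
\sum_{j\notin V_i}u_j^2\le d\rho_0^2/8 .
\end{equation}

Let $W$ have dimension $s$, and let $O\in\mathcal N$ be within $\rho$ of a matrix whose columns form an orthonormal basis of $W$. If $i$ is close to $W$, the spread vector that shows this lies within $3\rho$ of some $Oy$, $y\in\mathcal N'$. As $3\rho\le\rho_0/2$ and $9\rho^2\le d\rho_0^2/8$, neuron $i$ is then bad for $O$. It is thus enough to count bad neurons.

Fix $u$ with $|u|\le1$, at distance at least $\rho_0/2$ from the sparse vectors. At most $\beta N$ indices lie outside $J=\{j:u_j^2\le1/(\beta N)\}$, so that $\sum_{j\in J}u_j^2\ge\rho_0^2/4$. Hence $\beta N\sum_{j\in J\setminus V_i}u_j^2$ is a sum of independent variables in $[0,1]$, with mean at least $\beta\rho_0^2dN/4$. By Chernoff's bound, (\ref{bad}) has probability at most $\me^{-2\chi dN}$, where $\chi=\beta\rho_0^2/64$.

Since $\ln(3/\rho)\le C\ln(\me/d)$, we can choose $c_2$ so that $s\ln(3/\rho)\le\chi dN/32$. For fixed $O$, the neurons are then bad independently, each with probability at most $\me^{-\chi dN}$. The probability that more than $N/16$ are bad for some $O$ is at most
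\[
\me^{\chi dN^2/32}\;2^N\;\me^{-\chi dN^2/16}.
\]
This is below $2^{-N}$, because $dN\ge D$ is large.
\end{proof}

From now on we fix a wiring with this property.

\subsection{One message cannot serve many neurons}

A \emph{catalogue} consists of a finite set $\mathcal Z$ of messages and a family of $2k$-dimensional subspaces
\[
H(i,M,z)\subset\R^{V_i},\qquad(i\le N,\ M\in\{0,1\}^{BN},\ z\in\mathcal Z),
\]
some of which may be left undefined. The catalogue does not depend on $X$. It \emph{covers} $X$ if there are one message $z$, a set $I$ of at least $N/8$ neurons, and states $M_i$, such that the spaces $H_i=H(i,M_i,z)$ satisfy
\begin{equation}
\label{cover}
\|XP_{H_i}\|_\HS^2\le\lambda^2Nk,\qquad(i\in I),\qquad\text{where }\lambda:=c_3d .
\end{equation}

\begin{lemma}
\label{count}
If the constant $c_3$ is small enough, the following holds. Let $B/c_3\le k\le s/2$ and $\ln|\mathcal Z|\le c_3DN$. Then the catalogue covers $X$ with probability less than $1/10$.
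\end{lemma}

\begin{proof}
Take $c_3\le\lambda_0$. Suppose that $X$ is covered and has the property of lemma~\ref{spread}. By (\ref{cover}), each $H_i$ has a $k$-dimensional subspace $H_i'$ on which $|Xx|\le\lambda\sqrt N|x|$. All unit vectors of $H_i'$ are spread.

Put $\ell=\lfloor s/(2k)\rfloor$ and $q=\ell k$, so that $s/4\le q\le s/2$. By lemma~\ref{wiring} we can choose $i_1,\ldots,i_\ell\in I$ successively in such a way that $i_j$ is not close to $H_{i_1}+\cdots+H_{i_{j-1}}$. Every $x\in H_{i_j}'$ then has distance at least $\rho|x|$ from this sum. In particular, the chosen neurons are distinct.

Let $A$ be the $N\times q$ matrix made of orthonormal bases of $H'_{i_1},\ldots,H'_{i_\ell}$, in this order. A column minus a combination of earlier columns of its own block is a vector of that block of norm at least $1$. Each column therefore has distance at least $\rho$ from the span of all earlier columns. Hence
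\[
\det A^TA\ge\rho^{2q},\qquad{\rm tr}\,A^TA=q .
\]
By the second relation, any product of eigenvalues of $A^TA$ with distinct indices is at most $\me^q$. Put $q'=\lceil q/2\rceil$. If $\sigma_{q'}(A)\le1$, it follows that $\rho^{2q}\le\me^q\sigma_{q'}(A)^q$. In either case $\sigma_{q'}(A)\ge\rho^2/\me$.

Now $G=\sum_jP_{H_{i_j}}\succeq AA^T$. Let $U$ be the span of $q'$ leading eigenvectors of $G$, ties being broken by a fixed rule. Then $P_U\preceq\me^2\rho^{-4}G$, and (\ref{cover}) gives
\begin{equation}
\label{small}
\|XP_U\|_\HS^2\le\me^2\rho^{-4}\lambda^2Nq<\tfrac12\,v\,nq' .
\end{equation}
The last inequality holds for small $c_3$, because $\lambda^2/\rho^4=10^4c_3^2/\rho_0^4$ does not depend on $d$.

For a fixed $U$, the left-hand side of (\ref{small}) is the squared distance of $X$ from a subspace of codimension $nq'$. By (\ref{talagrand}) of appendix~\ref{tools}, the event (\ref{small}) has probability at most $C\me^{-cNs}$, with $c$ independent of $c_3$. On the other hand, $U$ is determined by $z$, the set of chosen neurons, and the states of these neurons. The number of possible $U$ is thus at most
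\[
|\mathcal Z|\;2^N\;2^{\ell BN}\le\exp\big(c_3DN+N+c_3sN\big).
\]
As $s\ge c_2D/2$, the union bound over $U$ is $o(1)$ when $c_3$ is small and $D$ is large.
\end{proof}

We will build catalogues out of weight changes. If $\Delta$ is a matrix with columns in $\R^{V_i}$ and $\sigma_{2k}(\Delta)>0$, let $H[\Delta]\subset\R^{V_i}$ be the span of $2k$ leading left singular vectors. Since $P_{H[\Delta]}\preceq\sigma_{2k}(\Delta)^{-2}\Delta\Delta^T$, we have
\begin{equation}
\label{leading}
\|XP_{H[\Delta]}\|_\HS^2\le\|X\Delta\|_\HS^2\big/\sigma_{2k}(\Delta)^2 .
\end{equation}

Consider now a mechanism of type $(B,K,F)$. We fix its seed in such a way that (\ref{type}) still has probability at least $1/2$, and we put $k=\lceil B/c_3\rceil$. If $k>s/2$, then $B\ge cD$ and theorem~\ref{thm-main} holds. We therefore assume $k\le s/2$.

\subsection{Approximate storage}
\label{approximate}

We prove (\ref{bound1}) by letting the network learn several alternative futures, all starting from the same state. Put
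\[
r=32k,\qquad m=\big\lceil C_1(B+FN/d^2)\big\rceil,\qquad\varepsilon=64FN\le64d^2m/C_1 .
\]
The large constant $C_1$ is chosen last. In particular, $r\le m/2$. If $m>p/8$, then (\ref{bound1}) holds, so we assume $m\le p/8$.

\paragraph{Choice of a time interval}
There are at least $p/4$ times $t_0$ with $n\le t_0\le p-m$. If (\ref{type}) holds, Markov's inequality shows that at least half of them satisfy both
\begin{equation}
\label{good}
\sum_i\big[\Err_i(t_0)+\Err_i(t_0+m)\big]\le32FN^2,\qquad
\sum_{t=t_0+1}^{t_0+m}{\rm length}(Z_t)\le16mKN .
\end{equation}
We can thus fix a time $t_0$ for which (\ref{good}) has probability at least $1/4$.

Call $(\xi^1,\ldots,\xi^{t_0})$ the \emph{past}, and the $m\times N$ matrix $Y$ of the next $m$ patterns a \emph{continuation}. A past is \emph{favourable} if, given it, (\ref{good}) has probability at least $1/8$. The past is favourable with probability at least $1/8$. Call neuron $i$ \emph{accurate} in a continuation if $\Err_i(t_0)+\Err_i(t_0+m)\le\varepsilon$. Under (\ref{good}), at least $N/2$ neurons are accurate.

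\paragraph{Different futures need different weight changes}
Fix a favourable past. Draw $r$ independent continuations, each conditioned on (\ref{good}). Let $\Delta_i^\tau$ be the change $w_i(t_0+m)-w_i(t_0)$ in continuation $\tau$, and let $L_i^\tau$ be the span of the $\Delta_i^{\tau'}$ with $\tau'\ne\tau$. Put
\[
\phi=c_4\sqrt{m/N},\qquad c_4=\sqrt v/(2C_0),
\]
with $C_0$ the constant of (\ref{norm}) in appendix~\ref{tools}. We claim that, for every $i$ and $\tau$,
\begin{equation}
\label{novel}
\Pr\big(\text{$i$ is accurate in continuation $\tau$, and }\dist(\Delta_i^\tau,L_i^\tau)<\phi\big)\le\tfrac14 .
\end{equation}

Fix the other continuations, and let continuation $\tau$ be, for the moment, an unconditioned matrix $Y$. Let $b\in\R^m$ be the vector of its targets $b_i^\mu$, and consider the affine space
\[
\mathcal A=Y\big(w_i(t_0)+L_i^\tau\big)+\R\one\subset\R^m .
\]
It has dimension at most $r\le m/2$, and it depends only on the columns of $Y$ with index in $V_i$. The vector $b$ is twice column $i$ of $Y$ plus a constant, and $i\notin V_i$. By (\ref{talagrand}) and (\ref{norm}) we have, except with probability $C\me^{-cm}+\me^{-N}$,
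\begin{equation}
\label{typical}
\dist(b,\mathcal A)\ge\sqrt{vm},\qquad\|Y-a\one\one^T\|\le C_0\sqrt N .
\end{equation}
Suppose that (\ref{typical}) and the event in (\ref{novel}) both occur. Then $w_i(t_0+m)$ differs from a point of $w_i(t_0)+L_i^\tau$ by a vector $x$ with $|x|<\phi$. Moreover, $Yx$ differs from $(Y-a\one\one^T)x$ by a multiple of $\one$. Hence
\[
\dist(b,\mathcal A)\le\sqrt\varepsilon+C_0\sqrt N\phi\le\big(8/\sqrt{C_1}+\sqrt v/2\big)\sqrt m ,
\]
which contradicts (\ref{typical}) for large $C_1$. Conditioning on (\ref{good}) multiplies probabilities by at most $8$. Since $m\ge C_1$, the claim follows.

The expected number of pairs $(i,\tau)$ for which $i$ is accurate and $\dist(\Delta_i^\tau,L_i^\tau)\ge\phi$ is therefore at least $Nr/4$. Fix $r$ continuations obeying (\ref{good}) for which this number is reached. Then at least $N/8$ neurons belong to at least $r/8=4k$ such pairs. For each of them choose a set $S_i$ of $4k$ such indices $\tau$, and let $\Delta_i$ be the matrix with columns $\Delta_i^\tau$, $\tau\in S_i$. For the other neurons let $S_i$ be empty.

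The sum of the inverse squared singular values of $\Delta_i$ equals the sum of the inverse squared distances of each column from the span of the others \cite[lemma A.4]{taovu}. It is thus at most $4k/\phi^2$, and so $\sigma_{2k}(\Delta_i)^2\ge\phi^2/2$. Accuracy and $t_0\ge n$ give $|X\Delta_i^\tau|^2\le2\varepsilon$. From (\ref{leading}) we obtain
\begin{equation}
\label{covered}
\|XP_{H[\Delta_i]}\|_\HS^2\le\frac{16k\varepsilon}{\phi^2}\le\frac{1024}{c_4^2C_1}\,d^2Nk\le\lambda^2Nk
\end{equation}
for large $C_1$.

\paragraph{The catalogue}
Let a message list $r$ continuations, a sequence of $m$ signals of total length at most $16mKN$ for each of them, and subsets $S_1,\ldots,S_N$ of $\{1,\ldots,r\}$. Writing the signals with an end marker, we get
\begin{equation}
\label{size}
|\mathcal Z|\le2^{rmN}\;3^{r(16mKN+m)}\;2^{rN}.
\end{equation}
Given $i$, $M$ and $z$, start neuron $i$ in state $M$ at time $t_0$, and run it by (\ref{mechanism}) through each listed continuation with the listed signals. This requires no knowledge of the past. Form $\Delta_i$ from the weight changes with $\tau\in S_i$, and put $H(i,M,z)=H[\Delta_i]$ whenever this is defined.

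By (\ref{covered}), this catalogue covers $X$ whenever the past is favourable, hence with probability at least $1/8$. Lemma~\ref{count} forces $\ln|\mathcal Z|>c_3DN$. In view of (\ref{size}) this means $rm(K+1)\ge cD$, which is (\ref{bound1}). \qed

\subsection{Nearly exact storage}

To prove (\ref{bound2}) we use successive learning steps instead of alternative futures. Put $a_0=\min(a,1-a)$ and $r=\lceil56k/a_0\rceil$. We may assume $r\le p/8$. Averaging as before, we can fix $t_0\in[n,p-r]$ such that, with probability at least $1/4$,
\begin{equation}
\label{good2}
\sum_{i,t}\Err_i(t)\le N^{-4},\qquad\sum_{t=t_0+1}^{t_0+r}{\rm length}(Z_t)\le8rKN .
\end{equation}

Call time $t$ \emph{surprising} for neuron $i$ if $|w_i(t-1)\cdot\xi^t-b_i^t|\ge1$. The potential $w_i(t-1)\cdot\xi^t$ does not involve $\xi_i^t$, and the two possible values of $b_i^t$ differ by $2$. Given the earlier patterns, $t$ is thus surprising with probability at least $a_0$. By Chernoff's bound, a neuron has fewer than $28k$ surprising times in $(t_0,t_0+r]$ with probability at most $\me^{-7k}$. Consequently, with probability at least $1/4-2\me^{-7}>1/10$, the relations (\ref{good2}) hold and at least $N/2$ neurons have a set $S_i$ of $28k$ surprising times in this interval.

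Consider such a neuron. Let $\Delta_i$ have the columns $\Delta_i^t=w_i(t)-w_i(t-1)$, $t\in S_i$. By (\ref{good2}),
\begin{equation}
\label{upper}
\sum_{t\in S_i}\sum_{\mu<t}(\xi^\mu\cdot\Delta_i^t)^2\le4N^{-4}.
\end{equation}
In particular $\|X\Delta_i\|_\HS^2\le4N^{-4}$. Let $T$ be the square matrix with entries $\xi^\mu\cdot\Delta_i^t$ for $\mu,t\in S_i$, and let $T'$ be its triangular part $\mu\ge t$. Then $\|T-T'\|\le2N^{-2}$, by (\ref{upper}). The diagonal entries have modulus at least $1-N^{-2}\ge1/2$, since the times are surprising. The bound on the weights gives $\|T'\|\le2N^3$. Hence
\[
2^{-28k}\le|\det T'|\le(2N^3)^{2k}\,\sigma_{2k}(T')^{26k}.
\]
It follows that $\sigma_{2k}(T')\ge N^{-1/4}/3$ and $\sigma_{2k}(T)\ge N^{-1/4}/4$. As $T$ is a matrix of norm at most $N$ times $\Delta_i$, we get $\sigma_{2k}(\Delta_i)\ge N^{-5/4}/4$. Now (\ref{leading}) and $d\ge1/N$ yield
\[
\|XP_{H[\Delta_i]}\|_\HS^2\le64N^{-3/2}\le\lambda^2Nk .
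\]

This time a message lists the $r$ patterns of the interval, their signals, and the sets $S_i$, so that $\ln|\mathcal Z|\le Cr(K+1)N$. Together with $M_i(t_0)$ it determines $H[\Delta_i]$. The resulting catalogue covers $X$ with probability above $1/10$, and lemma~\ref{count} gives $r(K+1)\ge cD$. This is (\ref{bound2}), and completes the proof of theorem~\ref{thm-main}. \qed

\subsection{Neurons with many activity levels}

We close this section with a version for fixed points. Let the entries of the patterns be independent and uniform on the $L$ levels $0,\frac1{L-1},\ldots,1$. Let the output of a neuron be half its potential, rounded to the nearest integer multiple of $1/(L-1)$.

\begin{corollary}
\label{graded}
For large $N$, with probability at least $1-2^{-N}$ the random wiring has the following property. Suppose that a mechanism with $B$ bits per synapse, with probability at least $1/2$, uses at most $KNp$ bits of signal and keeps $\xi^1,\ldots,\xi^t$ as fixed points at every time $t\le p$. Then
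\[
B\,(K+\log_2L)\Big(B+\frac N{d^2L^2}\Big)\ge cD,\qquad c=c(\alpha)>0 .
\]
\end{corollary}

\begin{proof}
Take $b_i^\mu=2\xi_i^\mu$ in (\ref{forgetting}). The fixed point condition implies $\Fo\le(L-1)^{-2}\le4/L^2$. Lemmas \ref{spread}--\ref{count} and section~\ref{approximate} use only that the entries are independent, identically distributed in $[0,1]$, and of variance bounded below; here $v\ge1/12$. The one exception is the factor $2^{rmN}$ in (\ref{size}), which becomes $L^{rmN}$.
\end{proof}

\section{Rehearsal versus memory}
\label{versus}

Let $d\in(0,1)$ and $\alpha<1-d$ be fixed, and let the thresholds be bounded. With probability $1-o(1)$ the wiring is ample and obeys theorem~\ref{thm-main}. Constants may now depend on $d$, and (\ref{bound1}) becomes $B(K+1)(F+B/N)\ge c$. If $B=O(\log N)$ and $1\le K\le N/\log^3N$, the term $B^2(K+1)/N$ tends to zero, and we are left with $F\ge c/(K\log N)$. Together with theorem~\ref{thm-hebb} this proves (\ref{main-result}).

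At the other end of the scale, (\ref{bound2}) says that nearly exact storage with a short signal needs of the order of $N/(K+1)$ bits per synapse. For bounded $K$ this is, up to a constant, a private copy of all patterns in every neuron. We now show that the whole trade-off is sharp up to logarithms.

\begin{theorem}
\label{thm-tradeoff}
Let the wiring be ample and $|\theta_i|\le\theta$. For $C\log N\le B\le N$ there is an autonomous mechanism of type $(B,\;CN\log^2N/B,\;N^{-7})$ with $|w_{ij}(t)|\le N$, where $C=C(a,\alpha,\delta,\theta)$.
\end{theorem}

\begin{proof}
Assume (\ref{smin}). Real numbers are stored with accuracy $N^{-10}$, and each neuron keeps the record of its own activity. Put $q=\lfloor B/(C_2\log N)\rfloor$, with $C_2$ large. If $q<C_3\log N$, where $C_3$ is another large constant, the network rehearses all patterns at every time, and each neuron stores its solution of least norm. This uses $K\le N$, which is within the stated bound.

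Otherwise put $m=\lfloor c_5q\rfloor$, with $c_5$ small. At times divisible by $m$ all patterns are rehearsed, so that $K\le p/m\le CN\log N/B$. Neuron $i$ then stores its solution $w^0$ of least norm. It also stores an $N\times q$ matrix $O$ with orthonormal columns in $\R^{V_i}$, orthogonal to $\one$ and to all patterns seen so far. There is room for these columns because $q=o(N)$. Until the next rehearsal it stores the matrix $Y$ of new patterns and their targets $b$, and uses the weights
\[
w=w^0+Oy,
\]
where $y$ is the solution of least norm of $YOy=b-Yw^0$. All this fits in $BN$ bits.

For a fixed unit vector $u$, the number $|O^TY^Tu|$ is the distance of $Y$ from a subspace of codimension $q$ which contains $\Ex Y$. By (\ref{talagrand}) it lies between $\frac34\sqrt{vq}$ and $\frac54\sqrt{vq}$, except with probability $C\me^{-cq}$. Using a $\frac14$-net of at most $9^m$ points, we get $|O^TY^Tu|\ge\frac13\sqrt{vq}$ for all unit $u$. For suitable $c_5$ and $C_3$ this holds for all neurons and times with probability $1-o(1)$.

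Since $|b-Yw^0|\le C\sqrt{mN}$, it follows that $|y|\le C\sqrt N$, also when the rounded $w^0$ and $O$ are used. The new patterns are stored exactly, and the potentials of the old ones are in error by at most $CN^{-8}$. The weights are $O(\sqrt N)$. On the exceptional events we cut them off at $\pm N$.
\end{proof}

\section{Summary}
\label{summary}

We have determined, up to a factor $\log N$, the least mean square forgetting of random patterns in a randomly diluted network with $O(\log N)$ bits per synapse: see (\ref{main-result}). It is inversely proportional to the amount of signalling, and it is attained, to within that factor, by the energy saving Hebb rule with random rehearsal. For nearly exact storage, memory and signalling can be traded against each other, but their product must be at least of the order of $N$.

The fully connected network escapes these bounds because all its neurons can use the same null vector. Its ability to learn in one shot does not survive the random removal of any fixed fraction of the synapses. We have not decided whether the remaining logarithms are necessary, nor whether the powers of $d$ in (\ref{bound1}) are the best possible.

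\appendix

\section{Probabilistic estimates}
\label{tools}

Let $\zeta$ have independent entries in $[0,1]$, and let $f$ be convex and $1$-Lipschitz, with median $f_0$. Talagrand's inequality \cite{talagrand} states that $\Pr(|f(\zeta)-f_0|\ge t)\le4\me^{-t^2/4}$. For $f\ge0$ it implies $|(\Ex f^2)^{1/2}-f_0|\le4$. Let the entries have variance $v$, and let $f$ be the distance from a fixed affine space $\mathcal A$ of codimension $q$. Then $\Ex f^2=vq+\dist(\Ex\zeta,\mathcal A)^2$. Hence, except with probability $C\me^{-cq}$,
\begin{equation}
\label{talagrand}
\big|f-(\Ex f^2)^{1/2}\big|\le\tfrac14\sqrt{vq},\qquad\text{and in particular}\qquad\dist(\zeta,\mathcal A)^2\ge\tfrac12vq .
\end{equation}

An $m\times N$ matrix $Y$, $m\le N$, with independent entries in $[0,1]$ of mean $a$, satisfies
\begin{equation}
\label{norm}
\|Y-a\one\one^T\|\le C_0\sqrt N
\end{equation}
except with probability $\me^{-N}$, where $C_0$ is an absolute constant \cite[theorem 4.4.5]{vershynin}.

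Tikhomirov \cite{tikhomirov} proved the following. Let an $N'\times p$ matrix, with $N'\ge(1+\delta)p$ large, have independent, identically distributed entries, which lie in any given interval of length $2$ with probability at most $1-\delta'$. Then its smallest singular value is at least $c\sqrt{N'}$, except with probability $\me^{-cN'}$, where $c=c(\delta,\delta')>0$. Applying this to $5\,\Xi_i^T$ for each $i$ gives (\ref{smin}).

\begin{proof}[Proof of lemma~\ref{spread}]
We follow the treatment of compressible vectors in \cite{rudelson}. Let $\Pi$ be the projector on the orthogonal complement of $\one$ in $\R^n$. By (\ref{norm}), $\|\Pi X\|\le C_0\sqrt N$ with probability $1-o(1)$. For a fixed unit vector $u$, the number $|\Pi Xu|$ is the distance of $X$ from a subspace of codimension $n-1$. By (\ref{talagrand}) it is at least $c_1\sqrt N$, except with probability $C\me^{-cN}$.

Put $\rho_0=\min(\frac12,c_1/(6C_0))$. The sparse unit vectors have a $\rho_0$-net of at most $(3\me/(\beta\rho_0))^{\beta N}$ points. For small $\beta$ the lower bound thus holds on the whole net, with probability $1-o(1)$. A unit vector $x$ that is not spread lies within $2\rho_0$ of a sparse unit vector, hence within $3\rho_0$ of the net. Therefore $|Xx|\ge|\Pi Xx|\ge c_1\sqrt N/2$, and we may take $\lambda_0=c_1/3$.
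\end{proof}

\section{Finite precision in the fully connected network}
\label{rounding}

We complete the proof of theorem~\ref{thm-full} by the usual backward error analysis of Gaussian elimination. Assume (\ref{smin}). Let the neurons round the $\psi_i$ and the $Q_{ij}$ to multiples of $\epsilon=N^{-A-11}$, and let $\tilde Q(t)$ be the matrices so obtained. They are symmetric, since neurons $i$ and $j$ do the same computation for the entry $ij$. We show by induction that
\begin{equation}
\label{stable}
\|\tilde Q(t)-Q(t)\|\le N^9\epsilon .
\end{equation}

Suppose this holds before time $t$. For $\tau\le t$ we then have $\|\tilde Q(\tau-1)\|\le2$ and $\xi^\tau\cdot\tilde Q(\tau-1)\xi^\tau\ge1$. Hence $\tilde Q(\tau)$ is the result of the exact step (\ref{greville}) applied to $\tilde Q(\tau-1)$, plus a symmetric error $\Gamma_\tau$ with $\|\Gamma_\tau\|\le N^3\epsilon$.

Let $J_0$ be the $(t+N)\times N$ matrix whose rows are $\xi^1,\ldots,\xi^t$, followed by the rows of the identity. Let $J_\tau$ be the same matrix with its first $\tau$ rows set to zero. Eliminating pivot $\tau$ from $J_{\tau-1}\tilde Q(\tau-1)J_{\tau-1}^T$ gives $J_\tau(\tilde Q(\tau)-\Gamma_\tau)J_\tau^T$. Added terms that vanish in row and column $\tau$ are not affected by this elimination. Therefore $\tilde Q(t)$ is the Schur complement of the leading $t\times t$ block in
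\[
J_0J_0^T+\sum_{\tau\le t}J_\tau\Gamma_\tau J_\tau^T ,
\]
while $Q(t)$ is the corresponding Schur complement in $J_0J_0^T$. The sum has norm at most $2N^6\epsilon$. The leading block of $J_0J_0^T$ has eigenvalues at least $c^2N\ge2$, and its off-diagonal blocks have norm at most $N$. The two Schur complements thus differ by at most $CN^2\cdot N^6\epsilon$, which proves (\ref{stable}).

It follows that $\tilde Q_{ii}\ge c$, so that the weights are bounded. The identity (\ref{field-error}) also holds for $\tilde Q$, and bounds the error of each potential by $N^{10}\epsilon$. Hence $\Fo\le N^{-A}$. All numbers that are stored or sent are at most $2\sqrt N$ in modulus, and take $O(\log N)$ bits. On the exceptional event the neurons cut off all numbers at these bounds, and treat a division by zero as giving zero. \qed

\end{document}
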